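\documentclass[a4paper,12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}

\title{On the Worst Instances for Grid Paths in Square Tessellations of Bounded Contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shortest path in a square tessellation with positive weights is commonly approximated on the grid graph that joins the center of each square to its $8$ neighbors.
We study the worst-case ratio of this method when the weights of any two squares sharing a side differ by a factor of at most $W$.
For every $W\geq 1.205$, we show that the ratio is exactly $\min\{(1+W)/2,\sqrt2\}$, and that long checkerboards with two rows approach this value.
For smaller $W$, we determine the ratio up to an additive error of $0.017$, and construct instances showing that it exceeds the ratio for uniform weights whenever $W>1$.
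With $4$ neighbors, the ratio is exactly $(1+W)/\sqrt2$ for every $W\geq1$.
\end{abstract}

\section{Introduction}

This note concerns the \textit{weighted region problem} of Mitchell and Papadimitriou~\cite{MP}, which asks for a cheapest path through a planar subdivision whose regions have different costs per unit length.
The problem has approximation schemes~\cite{AMS,MP}, but it cannot be solved exactly in the algebraic computation model over the rationals~\cite{DC}.

When the regions are the squares of a grid, a simple alternative is to join the center of each square to the $8$ surrounding centers and to search the resulting graph.
Jaklin, Tibboel, and Geraerts~\cite{JTG} bounded the approximation ratio of this method by about $5.08$, and Jaklin~\cite{J} by $2\sqrt2$.
Kakimura and Katsu~\cite{KK} obtained $\sqrt2+1$, the best published bound that we know of, and remarked that the ratio is at least $\sqrt2$.
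For uniform weights, the ratio is well known to be $\sqrt{4-2\sqrt2}\approx1.082$.
These results do not tell us what happens on a terrain whose weights change gradually.

We say that an instance has \textit{contrast at most $W$} if the weights of any two squares sharing a side differ by a factor of at most $W$.
This is a local condition, and the overall range of the weights may be arbitrarily large.
Our main result is that the worst-case ratio $\rho(W)$ for such instances is
\[
\rho(W)=
\begin{cases}
(1+W)/2 & \text{if } 1.205\leq W\leq 2\sqrt2-1\approx1.828,\\
\sqrt2 & \text{if } W\geq 2\sqrt2-1.
\end{cases}
\]
For example, if neighboring weights differ by at most $30\%$, then the worst-case error is exactly $15\%$.
The lower bound comes from the checkerboard in Figure~\ref{fig:checker}, and most of the work is to show that no instance is worse.
For $1\leq W<1.205$, we determine $\rho(W)$ only up to an additive error of $0.017$.
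A second construction shows that $\rho(W)=\rho(1)+\Theta(W-1)$ as $W\to1$.
In particular, the natural guess $\max\{\rho(1),(1+W)/2\}$ is false for small $W>1$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.1]
\foreach \x in {1,3,5} \fill[gray!35] (\x,0) rectangle (\x+1,1);
\foreach \x in {0,2,4,6} \fill[gray!35] (\x,1) rectangle (\x+1,2);
\draw[very thin] (0,0) grid (7,2);
\draw[thick] (0.5,0.5)--(1.5,1.5)--(2.5,0.5)--(3.5,1.5)--(4.5,0.5)--(5.5,1.5)--(6.5,0.5);
\draw[thick,dashed] (0.5,0.5)--(6.5,0.5);
\draw[red,very thick] (0.5,0.5)--(1,1)--(6,1)--(6.5,0.5);
\fill (0.5,0.5) circle (0.05) node[below]{$s$};
\fill (6.5,0.5) circle (0.05) node[below]{$g$};
\end{tikzpicture}
\caption{A checkerboard with weights $1$ (white) and $W$ (gray). The red path pays $1$ per inner column, while the solid and dashed grid paths pay $\sqrt2$ and $(1+W)/2$.}
\label{fig:checker}
\end{figure}

The analysis also shows what can be gained by changing the graph (Section~\ref{sec:other}).
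For $W\geq1.205$, adding the knight's moves does not improve the worst-case ratio at all.
In the same range, cutting every square into $k\times k$ pieces, where $k=2$ or $3$, gives the tight factor $\min\{(1+W)/2,\,1+(\sqrt2-1)/k\}$, up to an additive term for the two end squares.
With only $4$ neighbors, the ratio is known to be unbounded for general weights~\cite{BEOS}, and we show that it equals $(1+W)/\sqrt2$ for every $W\geq1$.

For the graph whose vertices are the corners of the squares, Bose et al.~\cite{BEOS} proved that the ratio is $\sqrt{4-2\sqrt2}$ for arbitrary weights, so the contrast plays no role there.
Grids with only free and blocked squares were studied by Bailey et al.~\cite{B21,B15}, and larger neighborhoods by Kramm et al.~\cite{KRHB}.

\section{Problem Setting}

We use the model of~\cite{JTG,KK} with positive weights, and write $[n]=\{1,\dots,n\}$.
The tessellation consists of the closed squares $S_{xy}=[x-1,x]\times[y-1,y]$ for $x\in[m]$ and $y\in[n]$, and each square $S$ has a weight $\alpha(S)>0$.
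Two distinct squares are \textit{adjacent} if they share a side, and \textit{opposite} if they share only a corner.
Thus the contrast is at most $W$ if $\alpha(S)\leq W\alpha(S')$ for all adjacent $S$ and $S'$.

The start $s$ and the goal $g$ are centers of different squares.
The length $C(\pi)$ of a path $\pi$ is the integral of the weight along $\pi$, where a side shared by two squares has the smaller of their weights.
There is a polygonal shortest path from $s$ to $g$~\cite[Lemma~3.1]{MP}, which we denote by $\pi^*$.

The \textit{grid graph} $G$ has a vertex at the center of each square.
Two squares with weights $\alpha$ and $\alpha'$ are joined by an edge of weight $(\alpha+\alpha')/2$ if they are adjacent, and by a \textit{diagonal} edge of weight $\sqrt2(\alpha+\alpha')/2$ if they are opposite.
Let $C(P)$ be the total weight of a walk $P$, and let $P^*$ be a shortest path from $s$ to $g$ in $G$.
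For $W\geq1$, we define $\rho(W)$ as the supremum of $C(P^*)/C(\pi^*)$ over all instances of contrast at most $W$.

Throughout the note, we put
\[
c=\sqrt2-1,\qquad \lambda=\sqrt{1+c^2}=\sqrt{4-2\sqrt2},\qquad h=\frac{1+W}{2}.
\]
We also use the function
\[
f(\delta)=\sqrt{(1+\delta)^2+(c-\delta)^2}=\sqrt{\lambda^2+2(1-c)\delta+2\delta^2},
\]
which is increasing for $\delta\geq0$.

\section{Main Analysis}

Our bounds involve the two quantities
\[
\nu(W)=\lambda+\frac{c^4(W-1)}{2\lambda\,(1+c(W-1))}
\qquad\text{and}\qquad
\mu(W)=f\left(\frac c2\Bigl(1-\frac1W\Bigr)\right).
\]
Both equal $\lambda$ at $W=1$ and have a positive derivative there.

\begin{thm}\label{thm:main}
For every $W\geq1$,
\[
\max\bigl\{\nu(W),\min\{h,\sqrt2\}\bigr\}\leq\rho(W)\leq\max\bigl\{\mu(W),\min\{h,\sqrt2\}\bigr\}.
\]
The two bounds differ by less than $0.017$, and both equal $\min\{h,\sqrt2\}$ if $W\geq1.205$.
\end{thm}

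Our examples use only the weights $1$ and $W$.
Hence the theorem also holds for the class of instances with all weights in $[1,W]$, or in $\{1,W\}$.

The proof in~\cite{KK} constructs one grid path and compares it with $\pi^*$ in each square separately.
We instead move the bends of $\pi^*$ to corners at random, and then use the weights to decide which squares to visit.
Replacing $\pi^*$ by a path through corners is the idea behind the crossing paths of Bose et al.~\cite{BEOS}, and our rounding corresponds to linear interpolation along the sides, as in~\cite{FS}.
The dependence on $W$ comes from the choice of squares in Lemma~\ref{lem:key}.

\subsection{Two families of instances}

\begin{lem}\label{lem:checker}
For every $W\geq1$, we have $\rho(W)\geq\min\{h,\sqrt2\}$.
\end{lem}
\begin{proof}
Let $n=2$ and let $m\geq3$ be odd.
Give $S_{xy}$ weight $1$ if $x+y$ is even, and weight $W$ otherwise.
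Let $s$ and $g$ be the centers of $S_{11}$ and $S_{m1}$.
The path through $s$, $(1,1)$, $(m-1,1)$, $g$ shows that $C(\pi^*)\leq m-2+\sqrt2$.
An edge between two consecutive columns has weight $h$ if it is horizontal, and at least $\sqrt2$ if it is diagonal.
Hence $C(P^*)\geq(m-1)\min\{h,\sqrt2\}$, and we let $m\to\infty$.
\end{proof}

For large $W$, this recovers the lower bound $\sqrt2$ stated in~\cite{KK}.
The next family is better when $W$ is close to $1$.

\begin{lem}\label{lem:line}
For every $W\geq1$, we have $\rho(W)\geq\nu(W)$.
\end{lem}
\begin{proof}
Let $n=m$, let $s$ be the center of $S_{11}$, and let $L$ be the line through $s$ with slope $c$.
Since $c$ is irrational, $L$ contains no corner.
Call a square \textit{light} if $L$ meets both its left and right sides.
Light squares get weight $1$, and all other squares get weight $W$.
Let $g$ be the center of a square in column $m$ that meets $L$.
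Below, $W$ is fixed and $m\to\infty$.

Let $z_x$ be the smallest weight in column $x$, and put $Z=\sum_x z_x$.
A column has no light square exactly when $L$ crosses a horizontal side in it, which happens in $cm+O(1)$ columns.
Thus $Z=(1+c(W-1))m+O(1)$.
The weight along $L$ is $z_x$ throughout column $x$, and so $C(\pi^*)\leq\lambda Z+O(1)$.

Each column has at most one light square.
Light squares in consecutive columns share a point of $L$, and hence lie in the same row.
Therefore the weights $\alpha,\alpha'$ at the ends of a vertical or diagonal edge satisfy $(\alpha+\alpha')/2\geq h$.
It follows that an edge between columns $x$ and $x+1$ has weight at least $(z_x+z_{x+1})/2$, plus $ch$ if it is diagonal.
A vertical edge has weight at least $h\geq ch$.
Since $P^*$ changes its row at least $cm-O(1)$ times, we get $C(P^*)\geq Z+c^2hm-O(1)$.
Consequently,
\[
\rho(W)\geq\frac1\lambda\left(1+\frac{c^2h}{1+c(W-1)}\right)=\nu(W),
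\]
where the equality uses $1+c^2=\lambda^2$ and $1-2c=c^2$.
\end{proof}

\subsection{Rounding a shortest path}

We now fix an instance of contrast at most $W$.
A \textit{chain} consists of points $s=p_0,p_1,\dots,p_N=g$ and squares $T_1,\dots,T_N$ with $p_{i-1},p_i\in T_i$.
We call $p_{i-1}p_i$ \textit{segment $i$}.
The cost of the chain is $\sum_i\alpha_i\|p_i-p_{i-1}\|$, where $\alpha_i=\alpha(T_i)$.
The minimum cost of a chain is $C(\pi^*)$.
Among the chains of this cost, we take one with the smallest $N$.
The nearest-point projection onto $[\frac12,m-\frac12]\times[\frac12,n-\frac12]$ maps each square into itself and increases no distance.
We may therefore assume that no $p_i$ lies on the outer boundary of the tessellation.

By the minimality of $N$, we have $p_{i-1}\neq p_i$ and $T_i\neq T_{i+1}$.
Thus, for $0<i<N$, the point $p_i$ is either a corner or an interior point of the common side of $T_i$ and $T_{i+1}$.
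In the latter case, we call it a \textit{crossing}.
Let $u_i$ be the unit direction of segment $i$.
Since a crossing $p_i$ can slide along its side, optimality gives Snell's law~\cite{MP},
\begin{equation}\label{eq:snell}
\alpha_i\langle u_i,\tau\rangle=\alpha_{i+1}\langle u_{i+1},\tau\rangle,
\end{equation}
where $\tau$ is parallel to that side.

A segment is \textit{flat} if it is contained in a side, and \textit{oblique} if it is neither horizontal nor vertical.
Suppose that some segment is of neither kind, say horizontal at a non-integer height.
By~\eqref{eq:snell}, so are its neighbors, and hence so are all segments.
Then the straight path from $s$ to $g$ is shortest, and it is a path of $G$ without diagonal edges.
We call this the \textit{trivial case}, and exclude it from now on.
In particular, segments $1$ and $N$ are oblique.

The two segments at a crossing are not both flat.
Indeed, they would lie on the same side, and could be merged into one segment in the lighter square.
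Moreover, by~\eqref{eq:snell}, their components along the side are nonzero and have the same sign.
We name the endpoints of the side $p_i^-$ and $p_i^+$ so that these components point from $p_i^-$ to $p_i^+$.

For an oblique segment $i$, the corners of $T_i$ that minimize and maximize $\langle u_i,\cdot\rangle$ are called its \textit{first} and \textit{last} corners.
The other two corners are \textit{lateral}.
By reflecting so that $u_i$ points up and to the right, we see the following.
\begin{itemize}
\item If $i>1$, then $p_{i-1}$ is the first corner, or it is a crossing with $p_{i-1}^-$ first and $p_{i-1}^+$ lateral.
\item If $i<N$, then $p_i$ is the last corner, or it is a crossing with $p_i^-$ lateral and $p_i^+$ last.
\end{itemize}

We replace each crossing $p_i$ by a random corner $q_i\in\{p_i^-,p_i^+\}$ with $\mathbb E[q_i]=p_i$, and put $q_i=p_i$ for all other points.
We call $(q_{i-1},q_i)$ \textit{step $i$}, and call it a \textit{move} if $q_{i-1}\neq q_i$.
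A move inherits the terms oblique, flat, first, last, and lateral from its segment.
The \textit{size} $|M|$ of a move $M$ is the $\ell_\infty$-distance between its ends.
Steps $1$ and $N$ are moves of size $1/2$, and all other moves have size $1$.
Let $a_i\geq b_i$ be the absolute values of the two coordinates of $p_i-p_{i-1}$.

\begin{lem}\label{lem:round}
The points $q_0,\dots,q_N$ have a joint distribution with the following properties.
\begin{itemize}
\item For every $i$, we have $\mathbb E\|q_i-q_{i-1}\|_\infty=a_i$.
\item An oblique move has at most one lateral end. If segment $i$ is oblique, then step $i$ is a move with a lateral end with probability $a_i-b_i$.
\end{itemize}
\end{lem}
\begin{proof}
It suffices to couple $q_{i-1}$ and $q_i$ for each $i$, since we can then generate the sequence as a Markov chain.
Identify $T_i$ with $[0,1]^2$.
Up to symmetries of the square and reversal of the path, there are four cases.
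In the first three, the lateral corners are $(0,1)$ and $(1,0)$.

(i) Let $p_{i-1}=(0,1-t)$ and $p_i=(t',1)$ with $0<t,t'<1$.
The events $q_{i-1}=(0,0)$ and $q_i=(1,1)$ have probabilities $t$ and $t'$, and we make them nested.
If neither occurs, the step stays at $(0,1)$.
Hence it is a move with probability $\max\{t,t'\}=a_i$.
It is a move with a lateral end when exactly one event occurs, which has probability $|t-t'|=a_i-b_i$.

(ii) Let $p_{i-1}=(0,t)$ and $p_i=(1,t')$ with $0\leq t<t'\leq1$.
The step is always a move, and $a_i=1$.
The events $q_{i-1}=(0,1)$ and $q_i=(1,0)$ have probabilities $t$ and $1-t'$, and we make them disjoint.
One of them occurs with probability $1-(t'-t)=a_i-b_i$.

(iii) Let $p_{i-1}=(\frac12,\frac12)$ and $p_i=(1,t)$ with $\frac12<t\leq1$.
The step is a move of size $\frac12=a_i$, and $q_i$ is lateral with probability $1-t=a_i-b_i$.

(iv) Let $p_{i-1}=(t,0)$ and $p_i=(t',0)$ with $0\leq t<t'\leq1$.
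We make the events $q_{i-1}=(1,0)$ and $q_i=(0,0)$ disjoint.
The step is a move exactly when neither occurs, which has probability $t'-t=a_i$.
\end{proof}

We discard the steps that are not moves.
Two consecutive moves then meet at a corner, and we call this meeting a \textit{junction}.

\begin{lem}\label{lem:lateral}
Let $M$ and $M'$ be the two moves at a junction $q$, in either order.
Suppose that $M$ is an oblique move with square $T$, and that $q$ is lateral for $M$.
Then one of the following holds.
\begin{itemize}
\item $M'$ is oblique, $q$ is not lateral for $M'$, and the square of $M'$ is equal or adjacent to $T$.
\item $M'$ is flat and runs along a side of $T$.
\end{itemize}
\end{lem}
\begin{proof}
By reversing the path if necessary, we assume that $M$ is step $i$ and that $M'$ comes after it.
Then $p_i$ is a crossing and $q=p_i^-$.
Note that a step of an oblique segment that starts at its first corner is always a move.

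If segment $i+1$ is oblique, then $q$ is its first corner.
Hence $M'$ is step $i+1$, and $T_{i+1}$ is adjacent to $T=T_i$.

Otherwise, segment $i+1$ lies on the common side of $T_i$ and $T_{i+1}$.
If step $i+1$ is a move, the second alternative holds.
If not, then $q_{i+1}=q$, and so $p_{i+1}\neq p_i^+$.
Thus $p_{i+1}$ is a crossing on the same side, and $p_{i+1}^-=q$.
Segment $i+2$ is then oblique, its square is $T_i$, and $q$ is its first corner.
Hence $M'$ is step $i+2$, and the first alternative holds.
\end{proof}

\subsection{Choosing the squares}

We assign to each move $M$ a square, called its \textit{carrier}, whose weight is denoted by $\alpha(M)$.
The carrier of an oblique move is the square of its segment.
For a flat move, we may choose either of the two squares containing it.
Consecutive carriers share a corner, so their centers form a walk $P$ from $s$ to $g$ in $G$, once immediate repetitions are removed.

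To cover the graphs of Section~\ref{sec:other} as well, we take a parameter $\gamma$ with $0<\gamma\leq W$, and put
\[
\beta=\frac\gamma2\Bigl(1+\frac1W\Bigr),\qquad
\delta=\gamma-\beta=\frac\gamma2\Bigl(1-\frac1W\Bigr).
\]
The condition $\gamma\leq W$ gives $2\beta\leq1+\gamma$ and $1+\delta\leq h$.
For a junction $J$ whose carriers have weights $\alpha$ and $\alpha'$, define its \textit{saving} by
\[
\sigma(J)=
\begin{cases}
0&\text{if the carriers are opposite},\\
\gamma(\alpha+\alpha')/2&\text{if they are adjacent},\\
2\beta\alpha&\text{if they are equal}.
\end{cases}
\]
Since the contrast is at most $W$, we have
\begin{equation}\label{eq:saving}
\sigma(J)\geq\beta\max\{\alpha,\alpha'\}\quad\text{unless the carriers are opposite.}
\end{equation}
Let
\[
B=\sum_J\left((1+\gamma)\frac{\alpha+\alpha'}2-\sigma(J)\right)
=(1+\gamma)\sum_M|M|\,\alpha(M)-\sum_J\sigma(J).
\]
In the three cases above, the term of $J$ in the first sum is $(1+\gamma)(\alpha+\alpha')/2$, $(\alpha+\alpha')/2$, and a nonnegative number, respectively.
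In particular, $C(P)\leq B$ when $\gamma=c$.

\begin{lem}\label{lem:key}
The carriers can be chosen, depending on the outcome of the rounding, so that
\[
\mathbb E[B]\leq\sum_{i\text{ oblique}}\alpha_i\bigl((1+\delta)a_i+(\gamma-\delta)b_i\bigr)
+\min\{h,1+\gamma\}\sum_{i\text{ flat}}\alpha_ia_i.
\]
\end{lem}
\begin{proof}
Fix an outcome.
A \textit{run} is a maximal sequence of consecutive flat moves in the same direction.
A junction is \textit{inner} if both of its moves belong to one run, and \textit{outer} otherwise.
At each outer junction $q$, we designate at most one \textit{good} square for each of the two moves, as follows.
\begin{enumerate}
\item[(a)] Suppose that $q$ is lateral for an oblique move with square $T$.
By Lemma~\ref{lem:lateral}, this can hold for only one of the two moves.
Then $T$ is good for that move, and also for the other move if the latter is flat.
\item[(b)] Suppose that one move is flat, and the other is oblique with square $T$ and does not have $q$ as a lateral corner.
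Among the two possible carriers of the flat move, we take one that is not opposite to $T$.
It is good for the flat move.
\item[(c)] Suppose that both moves are flat.
Their directions differ, so some square contains both moves.
We take one such square, and it is good for both.
\end{enumerate}
There are no other good squares.
A move $M$ receives a \textit{credit} of $\beta\alpha(M)$ at an outer junction if its carrier is its good square there.

Whichever carriers we choose, the credits at an outer junction sum to at most its saving.
Indeed, if a credit is given, then the carriers are not opposite; in case~(a), this is Lemma~\ref{lem:lateral}.
A single credit is thus covered by~\eqref{eq:saving}.
If two credits are given, then the carriers are equal, and the saving is exactly their sum.

Every oblique move with a lateral end receives a credit, and every run has a good square at each of its two ends.
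We define the \textit{charge} of a run $M_1,\dots,M_\ell$ to be $(1+\gamma)\sum_j\alpha(M_j)$, minus its inner savings, minus the credits it receives at its ends.
Let $\underline\alpha_j\leq\overline\alpha_j$ be the weights of the two possible carriers of $M_j$.

\begin{claim}\label{clm:run}
For any designation of good squares at its two ends, a run has a choice of carriers with charge at most $\min\{h,1+\gamma\}\sum_j\underline\alpha_j$.
\end{claim}
\begin{proof}
Choosing the lighter carriers gives the factor $1+\gamma$.
We obtain the factor $h$ by induction on $\ell$.

Suppose first that the good square at the start has weight $\underline\alpha_1$.
We choose it for $M_1$.
After its credit, $M_1$ contributes $(1+\gamma-\beta)\underline\alpha_1=(1+\delta)\underline\alpha_1\leq h\underline\alpha_1$, which settles the case $\ell=1$.
If $\ell>1$, we apply induction to $M_2,\dots,M_\ell$, where the good square at the new start is the one adjacent to the carrier of $M_1$.
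By~\eqref{eq:saving}, the saving between $M_1$ and $M_2$ covers any credit at the new start.
The same argument applies if the good square at the other end has weight $\underline\alpha_\ell$.

In the remaining case, the two good squares have weights $\overline\alpha_1$ and $\overline\alpha_\ell$.
Consider the choice with all carriers on the left of the run, and the choice with all carriers on its right.
Before credits, each has charge $\sum_j\alpha(M_j)+\frac\gamma2(\alpha(M_1)+\alpha(M_\ell))$.
Each end receives its credit in exactly one of the two choices.
Put $d_j=\underline\alpha_j-\overline\alpha_j/W\geq0$.
Then
\[
\frac{\underline\alpha_j+\overline\alpha_j}{2}=h\underline\alpha_j-\frac W2d_j
\qquad\text{and}\qquad
\frac\gamma4(\underline\alpha_j+\overline\alpha_j)-\frac\beta2\overline\alpha_j=\frac\gamma4d_j.
\]
Hence the average of the two charges is
\[
h\sum_j\underline\alpha_j-\frac W2\sum_jd_j+\frac\gamma4(d_1+d_\ell).
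\]
Since $\gamma\leq W$ and $d_1+d_\ell\leq2\sum_jd_j$, this is at most $h\sum_j\underline\alpha_j$.
\end{proof}

We choose the carriers of every run by Claim~\ref{clm:run}, and replace the outer savings in $B$ by the credits.
This bounds $B$ by a sum over the moves.
A flat move from segment $i$ contributes at most $\min\{h,1+\gamma\}\alpha_i$, since $T_i$ is one of its possible carriers.
An oblique move $M$ from segment $i$ contributes $(1+\gamma)|M|\alpha_i$, minus $\beta\alpha_i$ if it has a lateral end.

By Lemma~\ref{lem:round}, a flat segment $i$ yields a move with probability $a_i$.
By the same lemma, the expected contribution of an oblique segment $i$ is
\[
\alpha_i\bigl((1+\gamma)a_i-\beta(a_i-b_i)\bigr)=\alpha_i\bigl((1+\delta)a_i+(\gamma-\delta)b_i\bigr).
\]
Summing over the segments proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Lemmas~\ref{lem:checker} and~\ref{lem:line}.
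For the upper bound, the trivial case has ratio $1$.
Otherwise, we apply Lemma~\ref{lem:key} with $\gamma=c$.
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(1+\delta)a_i+(c-\delta)b_i\leq f(\delta)\,\|p_i-p_{i-1}\|,
\end{equation}
and $a_i=\|p_i-p_{i-1}\|$ for a flat segment.
Since $f(\delta)=\mu(W)$, we obtain
\[
C(P^*)\leq\mathbb E[B]\leq\max\bigl\{\mu(W),\min\{h,\sqrt2\}\bigr\}\,C(\pi^*).
\]

It remains to compare the bounds.
We always have $\mu(W)<f(c/2)=\sqrt{3/2}<\sqrt2$.
Since $f$ is $\sqrt2$-Lipschitz, we have $0\leq\mu'(W)\leq c/\sqrt2<1/2$, so $\mu(W)-h$ is decreasing in $W$.
Now
\[
\mu(1.205)^2<f(0.0353)^2<1.2155<1.1025^2.
\]
Hence $\mu(W)<h$ for all $W\geq1.205$, and the bounds coincide there.
Finally, $\mu(1.165)<1.099$.
Thus the gap is at most $1.099-\lambda<0.017$ for $W\leq1.165$, and at most $1.099-1.0825<0.017$ for $W\geq1.165$.
\end{proof}

\section{Other Grid Graphs}\label{sec:other}

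We first keep the vertices at the centers and change the edges.
The weight of an edge is always the weighted length of its straight segment.
The \textit{$4$-neighbor graph} is $G$ without its diagonal edges.
The \textit{$16$-neighbor graph} is $G$ together with the edges of displacement $(\pm1,\pm2)$ and $(\pm2,\pm1)$.

\begin{thm}\label{thm:neighbors}
For instances of contrast at most $W$, the worst-case ratio is
\begin{itemize}
\item exactly $(1+W)/\sqrt2$ for the $4$-neighbor graph, if $W\geq1$;
\item exactly $\min\{h,\sqrt2\}$ for the $16$-neighbor graph, if $W\geq1.205$;
\item at least $0.95\min\{h,\sqrt2\}$ for the complete graph on the centers, if $W\geq1$.
\end{itemize}
\end{thm}
\begin{proof}
Two opposite squares with weights $\alpha,\alpha'$ have a common adjacent square, whose weight is at most $W(\alpha+\alpha')/2$.
Hence their distance in the $4$-neighbor graph is at most $(1+W)(\alpha+\alpha')/2$.
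Outside the trivial case, $B$ with $\gamma=W$ therefore bounds the distance from $s$ to $g$ in this graph.
For this $\gamma$, we have $1+\delta=\gamma-\delta=h$.
Since $a_i+b_i\leq\sqrt2\|p_i-p_{i-1}\|$, Lemma~\ref{lem:key} gives the upper bound $\sqrt2h=(1+W)/\sqrt2$.
For the lower bound, take a $2\times2$ checkerboard with $s$ and $g$ in the squares of weight $1$.
The graph distance is $1+W$, and $C(\pi^*)=\sqrt2$.

For the other two graphs, put $r=\min\{h,\sqrt2\}$ and consider the instance of Lemma~\ref{lem:checker}.
Take an edge with horizontal displacement $j\geq1$.
If it stays in one row, its weight is $jh$.
Otherwise it changes rows at its midpoint.
On each half, starting from the center of a square, the average weight over every full horizontal unit is $h$.
Thus the weight of the edge is at least $jh$ if $j$ is even, and at least
\[
\bigl((j-1)h+1\bigr)\sqrt{1+j^{-2}}\ \geq\ jr\left(1-\frac{1-1/\sqrt2}{j}\right)\sqrt{1+j^{-2}}
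\]
if $j$ is odd.
The factor multiplying $jr$ is $1$ for $j=1$.
It exceeds $0.951$ for $j=3$, $0.96$ for $j=5$, and $0.958$ for $j\geq7$.
Hence the distance from $s$ to $g$ is at least $(m-1)r$ in the $16$-neighbor graph, and at least $0.95(m-1)r$ in the complete graph.
Letting $m\to\infty$ gives both lower bounds.
The upper bound for the $16$-neighbor graph follows from Theorem~\ref{thm:main}, since this graph contains $G$.
\end{proof}

We next cut every square into $k\times k$ equal subsquares of the same weight.
Let $G_k$ be the $8$-neighbor graph on their centers.
Choose any two vertices of $G_k$ in the original squares of $s$ and $g$, and let $P_k^*$ be a shortest path between them.
We denote the weights of these two squares by $\alpha_s$ and $\alpha_g$.

\begin{thm}\label{thm:subdivide}
Let $k\in\{2,3\}$ and $W\geq1.205$, and put $r_k=\min\{h,1+c/k\}$.
Every instance of contrast at most $W$ satisfies
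\[
C(P_k^*)\leq r_k\,C(\pi^*)+\sqrt2\,(\alpha_s+\alpha_g).
\]
The factor $r_k$ cannot be decreased, even if $\sqrt2$ is replaced by a larger constant.
\end{thm}
\begin{proof}
In the trivial case, we follow one row or column of subsquares between the end squares, and pay at most $\sqrt2(\alpha_s+\alpha_g)$ inside the end squares.
Otherwise, choose the carriers by Lemma~\ref{lem:key} with $\gamma=c/k$.
For a move $M$ between two corners, we walk straight between the subsquares of its carrier at these corners.
This costs $(1-1/k)\alpha(M)$ if $M$ follows a side, and $\sqrt2$ times as much if $M$ is a diagonal.
The first and last moves are realized inside their carriers, at a cost of at most $\sqrt2(1-1/k)\alpha(M)$ each.

At a junction $J$, the two subsquares are equal or joined by an edge.
Passing from one to the other costs at most $\frac{\sqrt2}{2k}(\alpha+\alpha')-\sigma(J)$; for equal carriers, this uses $2\beta\leq2c/k\leq\sqrt2/k$.
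Since $1-1/k+\sqrt2/k=1+\gamma$, summing these costs gives
\[
C(P_k^*)\leq B+(c-\gamma)\sum_{M\in D}\alpha(M)+\sqrt2(\alpha_s+\alpha_g),
\]
where $D$ is the set of moves that are full diagonals of a square.
By Lemma~\ref{lem:round}, an oblique segment $i$ yields such a move with probability at most $b_i$.
We take expectations and use Lemma~\ref{lem:key} and~\eqref{eq:cs}.
This gives the desired inequality with $\max\{f(\delta),r_k\}$ in place of $r_k$.
We have $f(\delta)\leq\mu(W)<h$ and $\delta<c/(2k)$.
Since $f(c/4)<1.15<1+c/2$ and $f(c/6)<1.13<1+c/3$, it follows that $f(\delta)\leq r_k$.

For tightness, take the instance of Lemma~\ref{lem:checker} and view $P_k^*$ as a curve.
For each integer $x$ with $2\leq x\leq m-2$, the curve has a piece that joins the two vertical boundaries of the strip $[x-\frac12,x+\frac12]\times[0,2]$ and otherwise lies strictly between them.
If the interior of this piece avoids the line $y=1$, then the piece stays in one row and costs at least $h$.

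Otherwise, its interior contains the midpoint of a vertical or diagonal edge crossing $y=1$.
The abscissas of this midpoint and of the two boundaries are multiples of $1/(2k)$, so the whole edge belongs to the piece.
The Euclidean length of the edge exceeds its horizontal extent by at least $c/k$, and hence the piece costs at least $1+c/k$.
Therefore $C(P_k^*)\geq(m-3)r_k$, while $C(\pi^*)\leq m$ and $\alpha_s=\alpha_g=1$.
Letting $m\to\infty$ completes the proof.
\end{proof}

We leave open the exact value of $\rho(W)$ for $1<W<1.205$, and the tight factor for $G_k$ with $k\geq4$.

\end{document}
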